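# A Short Proof of Kannan's Bounds on the Query Complexity of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kannan showed that every concept class $C_n$ over $\{0,1\}^n$ can be learned exactly with $O(n\log|C_n|)$ membership and equivalence queries if a hypothesis may use $O((n/\log n)^2)$ unions and intersections of concepts. He also showed that this hypothesis size is optimal for learning with polynomially many queries. We give short, self-contained proofs of both statements. The lower bound needs no probability: it uses an explicit class in which each point carries the list of concepts that are exceptional on it. The upper bound uses one formula of depth three and no membership queries. The $\Omega(n^2)$ bound on monotone formulae for majority and related functions follows as well.

## 1 Introduction

In Angluin's model of exact learning [1], a learner must identify an unknown member of a known concept class by questioning a teacher. A *membership query* asks for the value of the target at a point. An *equivalence query* proposes a hypothesis, and the teacher either accepts it or returns a point at which it is wrong.

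The number of queries needed depends on the hypotheses allowed. If they must belong to the class, then each query may rule out only one concept. If they are unrestricted, then the majority vote of the surviving concepts halves the number of survivors at each step. Kannan [7] determined how large a combination of concepts is needed to guarantee polynomially many queries. We prove his results in the following form, where 2 and 3 together are the main theorem.

1. Every class $C_n$ can be learned with $O(\log|C_n|)$ queries, each a majority of $2n+1$ concepts.
2. Every class $C_n$ can be learned with $O(n\log|C_n|)$ queries, each built from concepts by $O((n/\log n)^2)$ unions and intersections.
3. If only $o((n/\log n)^2)$ unions and intersections are allowed, then an explicit class with $|C_n|\le 2^n$ requires $n^{\omega(1)}$ membership and equivalence queries.
4. Monotone formulae for majority have size $\Omega(n^2)$, even if they need only be correct on a constant fraction of the levels at each end of the cube.

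The main simplification is in result 3, for which the only earlier proof we know is Kannan's. (We compare with the technical report version of [7].) That proof draws a random class and excludes four bad events by Chernoff bounds. It then propagates pairs of error probabilities through a formula, applies another Chernoff bound, and sums over all formulae. It must also contend with the dependence caused by conditioning and by repeated concepts. We keep Kannan's adversary, who labels each point according to its first bit, and remove all of these steps. Our class is chosen so that a counterexample can be read off from the hypothesis, using the length–width inequality of Moore and Shannon [8]. We include the short proof of that inequality. Adversaries whose answers each eliminate few concepts go back to Angluin [1, 2]; see [6] for a general theory.

The upper bounds follow the known method of sampling surviving concepts and amplifying their bias [7], which rests on work of Moore and Shannon [8] and Valiant [9]; see also Boppana [3]. Bshouty, Cleve, Gavaldà, Kannan and Tamon [4] used this method with equivalence queries alone, and Lemma 1 below is their argument. Their depth-two amplifier, as we recall it, has the optimal size but works at bias $1/n^2$, which costs an extra factor of $n$ in queries. Kannan obtains result 2 from a tree of logarithmic depth, whose analysis is omitted. Our contribution on this side is small: doubling each leaf of a depth-two formula gives result 2 in two lines of calculation. For stronger forms of result 1, see Hanneke, Livni and Moran [5].

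## 2 General Framework

### 2.1 The Model

Let $n\ge2$ and $X_n=\{0,1\}^n$. A concept is a subset of $X_n$, identified with its indicator function, and a class $C_n$ is a nonempty set of concepts. As in [7], only queries are counted, and computation is free. The learner is deterministic and must name the target whichever valid counterexamples the teacher chooses. Logarithms written $\log$ are to base 2.

### 2.2 Formulae

A *monotone formula* $f$ is a tree of binary AND and OR gates with variables at the leaves. A variable may label many leaves. The *size* $|f|$ is the number of leaves, which is one more than the number of gates. Substituting concepts of $C_n$ for the variables gives a *hypothesis of size* $|f|$. Gates of larger fan-in abbreviate binary trees, and depth refers to this abbreviated form.

## 3 Learning Arbitrary Concept Classes

Both algorithms come from one lemma. For real $t\ge2$, call a boolean function $F$ a *$t$-amplifier* if the following holds for each $b\in\{0,1\}$ and each $0\le p<1/t$: when the inputs independently equal $b$ with probability $p$, the output equals $b$ with probability less than $2^{-n}$.

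**Lemma 1** *If $F$ is a $t$-amplifier, then every class $C_n$ can be learned with at most $\lceil t\ln|C_n|\rceil$ equivalence queries, each obtained by substituting concepts of $C_n$ into $F$.*

**Proof:** Let $S$ be the set of concepts consistent with the answers so far. Call a value $b$ *rare* at $x$ if fewer than $|S|/t$ members of $S$ take that value at $x$. Since $t\ge2$, each point has at most one rare value.

Substitute independent, uniformly random members of $S$ into $F$. At each of the $2^n$ points, the result takes a rare value with probability less than $2^{-n}$. Hence some substitution gives a hypothesis $h$ that never takes a rare value. Query $h$. A counterexample $x$ eliminates all concepts that agree with $h$ at $x$, and there are at least $|S|/t$ of these.

After $q$ counterexamples, $|S|\le |C_n|e^{-q/t}$. Once $q\ge t\ln|C_n|$, only the target remains. ∎

### 3.1 Majority Hypotheses

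The majority of $2n+1$ inputs equals $b$ only if some $n+1$ inputs equal $b$. For $p<1/8$, this has probability at most $2^{2n+1}8^{-(n+1)}<2^{-n}$. This function is therefore an 8-amplifier, and Lemma 1 gives result 1.

### 3.2 Hypotheses of Optimal Size

**Theorem 1** *Let $k\ge1$ be an integer and let $t=\max(k,\,4\cdot2^{n/k})$. Every class $C_n$ can be learned with at most $\lceil t\ln|C_n|\rceil$ equivalence queries of size $2k^2$.*

**Proof:** By Lemma 1, it suffices to show that

$$F=\bigvee_{i=1}^{k}\ \bigwedge_{j=1}^{k}\,(y_{ij}\vee z_{ij})$$

is a $t$-amplifier. If each input is 1 with probability less than $1/t$, then

$$\Pr(F=1)\le k(2/t)^k<(4/t)^k\le2^{-n}.$$

If each input is 0 with probability less than $1/t$, then

$$\Pr(F=0)\le (k/t^2)^k\le t^{-k}<2^{-n}.\qquad ∎$$

Take $k=\lceil n/\log n\rceil$. Then $t\le4n$, so $\lceil4n\ln|C_n|\rceil$ queries of size $2\lceil n/\log n\rceil^2$ suffice. This is result 2.

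## 4 An Explicit Lower Bound

The output of a small monotone formula can be forced by a few of its inputs. We construct a class in which any few concepts are the only exceptions at some point. Every small hypothesis then sides with the exceptions somewhere, and a counterexample at that point eliminates only those few concepts.

Say that a set of variables *forces $f$ to $b$* if $f=b$ whenever all variables in the set equal $b$. Let $\ell_b(f)$ be the least size of such a set. For a monotone formula this is defined, since the set of all variables qualifies.

**Lemma 2 (Moore and Shannon [8])** *Every monotone formula $f$ satisfies $\ell_0(f)\,\ell_1(f)\le|f|$.*

**Proof:** We use induction on $f$. For a single variable, both sides are 1. If $f=g\wedge h$, then $\ell_0(f)\le\min(\ell_0(g),\ell_0(h))$ and $\ell_1(f)\le\ell_1(g)+\ell_1(h)$, whether or not $g$ and $h$ share variables. Thus

$$\ell_0(f)\ell_1(f)\le\ell_0(g)\ell_1(g)+\ell_0(h)\ell_1(h)\le|g|+|h|=|f|.$$

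For $f=g\vee h$, exchange 0 and 1. ∎

Now fix an integer $k$ with $1\le k<n$, and put $m=2^{\lfloor(n-1)/k\rfloor}$. Read each $x\in X_n$ as a bit $b$ followed by a list of $k$ numbers from $\{1,\dots,m\}$. Each number occupies $\lfloor(n-1)/k\rfloor$ bits, and leftover bits are ignored. Define $C_{n,k}=\{c_1,\dots,c_m\}$ by

$$c_i(x)=\begin{cases}b&\text{if $i$ is listed in $x$,}\\ 1-b&\text{otherwise.}\end{cases}$$

These concepts are distinct, because only $c_i$ contains the point $(1;i,\dots,i)$.

**Theorem 2** *Learning $C_{n,k}$ with membership queries and equivalence queries of size at most $k^2$ requires at least $(m-1)/k$ queries in the worst case.*

**Proof:** The adversary gives the label $1-b$ to every point with first bit $b$, and answers membership queries accordingly.

Consider an equivalence query $h=f(c_1,\dots,c_m)$ with $|f|\le k^2$. By Lemma 2, some set of at most $k$ variables forces $f$ to some value $b$. Let $x$ consist of $b$ followed by the indices of these variables, padded to length $k$ by repetition. All listed concepts equal $b$ at $x$, so $h(x)=b$. The adversary's label is $1-b$, and it returns $x$ as a counterexample.

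Each answer, of either kind, is valid for every concept except the at most $k$ listed in the point concerned. After $q$ queries, at least $m-kq$ concepts are consistent with all the answers. The learner cannot name the target while two remain, so it needs $m-kq\le1$. ∎

Suppose that hypotheses may use at most $r(n)=o((n/\log n)^2)$ unions and intersections. Put $k=\lceil\sqrt{r(n)+1}\,\rceil$, so that every permitted hypothesis has size at most $k^2$. Since $k=o(n/\log n)$, we have $k<n$ for large $n$, and $m=2^{\omega(\log n)}$. The class $C_{n,k}$ has $m\le2^n$ concepts and requires $(m-1)/k=n^{\omega(1)}$ queries. This is result 3.

## 5 Monotone Formulae for Majority

Result 4 needs only Lemma 2. The deduction is classical, and we include it for completeness.

**Corollary 1** *Suppose a monotone formula $f$ on $n$ variables is 0 on every input with fewer than $d$ ones, and 1 on every input with fewer than $d$ zeros. Then $|f|\ge d^2$.*

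**Proof:** Setting fewer than $d$ variables to $b$ and all others to $1-b$ gives the output $1-b$. Hence $\ell_0(f)\ge d$ and $\ell_1(f)\ge d$, and Lemma 2 applies. ∎

For majority, take $d=\lfloor n/2\rfloor$. For a function that is 0 on the lowest $\gamma n$ levels of the cube and 1 on the highest $\gamma n$ levels, with $\gamma>0$ constant, take $d=\lfloor\gamma n\rfloor$. In both cases the size is $\Omega(n^2)$.

## 6 Conclusions and Open Problems

Theorems 1 and 2 show that $\Theta((n/\log n)^2)$ is the hypothesis size at which all classes of at most $2^{\mathrm{poly}(n)}$ concepts become learnable with polynomially many queries. The hard class in [7] is random and is described there as non-evaluatable. Membership in a concept of $C_{n,k}$ is decided by scanning a list, so the lower bound holds even for concepts that are very easy to evaluate.

Monotonicity enters the lower bound only through Lemma 2. We do not know whether the same hypothesis size is necessary when complements of concepts are also allowed.

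## References

[1] D. Angluin, Queries and Concept Learning, *Machine Learning*, 2(4), 1988, pp. 319–342.

[2] D. Angluin, Negative Results for Equivalence Queries, *Machine Learning*, 5(2), 1990, pp. 121–150.

[3] R. B. Boppana, Amplification of Probabilistic Boolean Formulas, *Proc. 26th FOCS*, 1985, pp. 20–29.

[4] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan and C. Tamon, Oracles and Queries That Are Sufficient for Exact Learning, *Journal of Computer and System Sciences*, 52(3), 1996, pp. 421–433.

[5] S. Hanneke, R. Livni and S. Moran, Online Learning with Simple Predictors and a Combinatorial Characterization of Minimax in 0/1 Games, *Proc. 34th COLT*, 2021. arXiv:2102.01646.

[6] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins, How Many Queries Are Needed to Learn?, *Journal of the ACM*, 43(5), 1996, pp. 840–862.

[7] S. K. Kannan, On the Query Complexity of Learning and a Technique for Lower Bounds on Monotone Formulae, Technical Report TR 91-33, Department of Computer Science, University of Arizona. See also On the Query Complexity of Learning, *Proc. 6th COLT*, 1993, pp. 58–66.

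[8] E. F. Moore and C. E. Shannon, Reliable Circuits Using Less Reliable Relays, *Journal of the Franklin Institute*, 262, 1956, pp. 191–208 and 281–297.

[9] L. G. Valiant, Short Monotone Formulae for the Majority Function, *Journal of Algorithms*, 5, 1984, pp. 363–366.
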